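# Sharp thresholds for recovering the dependence structure of a 1-dependent normal population

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ observations from a $p$-dimensional 1-dependent normal population with unit variances, whose coordinates are listed in an unknown order. Adjacent coordinates have a common correlation $\rho\ne0$, with $|\rho|$ bounded away from $1/2$. We prove that the sample size needed to identify all adjacent pairs is, to first order, $(\log p)/J(\rho)$, with no restriction on the growth of $p$ relative to $n$. The function $J$ is explicit and has three phases. At any fixed factor above the threshold, a polynomial-time estimator succeeds without knowing $\rho$. We also treat stationary normal populations with aperiodic correlations and a known spectral density bounded away from zero and infinity. For these, the recoverable fraction of adjacent pairs jumps from 0 to 1 at a sample size given by the Szegő–Kolmogorov integral.

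*Keywords.* Sample covariance matrices; 1-dependent; Exact recovery; Phase transition; Hidden Hamiltonian path.

## 1. Introduction

When the dimension $p$ far exceeds the sample size $n$, a sample correlation matrix has many large entries that are due to chance. A basic question behind the study of its extremes is when true correlations can be told apart from spurious ones. We answer it for the 1-dependent normal population.

Let $\mathcal M_{n,p}$ be an $n\times p$ matrix with i.i.d. rows. Let $\hat\rho_{ij}$ be the Pearson correlation of columns $i$ and $j$, and put $L_n=\max_{i<j}\hat\rho_{ij}$. For independent coordinates, Jiang [13] found the Gumbel limit of $\max_{i<j}|\hat\rho_{ij}|$, and Cai and Jiang [2] treated the regimes in which $\log p$ is comparable to or larger than $n$. Equi-correlated populations were studied in [6, 11], and Toeplitz populations in [14].

Zhang, Zhang and Ding [17] considered a tridiagonal correlation matrix with off-diagonal entry $\rho$. They split $L_n$ into the maximum $L_{n1}$ over non-adjacent pairs and the maximum $L_{n2}$ over adjacent pairs.

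**Lemma 1.1.** (Corollary 1.10 in [17]) *For this normal population, if $\sup|\rho|<1/2$, $p\to\infty$ and $\log p=o(n^{1/3})$, then*
$$\sqrt{\frac n{\log p}}\,L_{n1}\xrightarrow{P}2,\qquad \sqrt{\frac n{\log p}}\,\frac{L_{n2}-\rho}{1-\rho^2}\xrightarrow{P}\sqrt2 .$$

Thus, if $\rho\sqrt{n/\log p}\to\lambda>2-\sqrt2$, the largest entry belongs to an adjacent pair. This locates one true correlation. We ask how many observations any method needs to locate all of them, or a positive fraction, when the order of the coordinates is unknown. The closest earlier results concern graphs with independent edge weights.

**Lemma 1.2.** (Bagaria et al. [1]; Ding et al. [5]) *Give the edges of the complete graph on $p$ vertices independent weights, $N(b,1)$ on a hidden Hamiltonian cycle and $N(0,1)$ elsewhere, where $b/\sqrt{\log p}\to\lambda\ge0$. The threshold for exact recovery of the cycle is $\lambda=2$. The threshold for recovering all but $o(p)$ of its edges is $\lambda=\sqrt2$.*

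Hou and Liu [12] study more general hidden sparse graphs with independent weights. Dai et al. [4] found mutual information thresholds for matching two Gaussian databases. Han et al. [9] obtained minimax rates, up to constants, for aligning general covariance matrices.

Our problem differs from Lemma 1.2 in two ways. The entries of a sample covariance matrix are dependent, and the log-likelihood is not a sum over edges, since it involves the inverse of the tridiagonal matrix. For fixed $\rho$ the critical sample size is of order $\log p$, and both the threshold and the errors that determine it change.

The main new tool is a triangle inequality for total correlation (Lemma 2.4). We combine it with Finner's inequality [7], with a merging argument in the spirit of multivariate mutual information [3], and with the exploration rule of invasion percolation [16]. The algorithm is a local consistency game of the kind studied in [15]. The lower bound uses segment reversals and local swaps, as do [1, 5].

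Throughout, $p\to\infty$, and $n$ and $\rho$ may depend on $p$. A *path* on $[p]=\{1,\dots,p\}$ is an undirected Hamiltonian path, identified with its edge set. For a graph $G$ with adjacency matrix $A_G$, put $R_G=\mathbf I+\rho A_G$. We write $\Sigma_U$ for a principal submatrix and $\|\cdot\|$ for the Frobenius norm. Constants $C$ may change from line to line.

Section 2 contains the tools and three propositions, and Section 3 proves the theorems. Section 4 gives an application. Two lemmas are proved in Section 5.

**Assumption 1.3.** *The rows of $\mathcal M_{n,p}$ are i.i.d. $N_p(\mu,R_G)$, where $G$ is an unknown path and $0<|\rho|\le\bar\rho$ for a constant $\bar\rho<1/2$.*

Define $a\in(-1,1)$ by $\rho=a/(1+a^2)$. Put $y=a^2$ if $\rho>0$, and $y=a^2/(1+|a|)$ if $\rho<0$. Set
$$I=\tfrac12\log(1+a^2),\qquad F=-\tfrac12\log(1-a^2),\qquad J=\min\{\tfrac12F,\ \tfrac12\log(1+y)\}.\tag{1}$$
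Then $J\le I$, and all three quantities are of order $\rho^2$, uniformly for $|\rho|\le\bar\rho$.

**Assumption 1.4.** *Let $g$ be a fixed bounded even real function on $[-\pi,\pi]$ whose Fourier coefficients satisfy $\gamma_0=0$ and $\gcd\{k:\gamma_k\ne0\}=1$. Let $f=1+\rho g\ge c_0$, where $0<|\rho|\le1$ and $c_0>0$ is a constant. The rows of $\mathcal M_{n,p}$ are i.i.d. normal with mean $\mu$ and unit variances. For an unknown permutation $\tau$, coordinates $\tau(s)$ and $\tau(t)$ have correlation $\rho\gamma_{s-t}$ when $s\neq t$. The path $\tau(1),\dots,\tau(p)$ is denoted by $G$.*

Under Assumption 1.4 put $I=-\frac1{4\pi}\int_{-\pi}^{\pi}\log f$. Assumption 1.3 is the case $g=2\cos$, and then this agrees with (1). Our main results are as follows.

**Theorem 1.5.** *Let Assumption 1.3 hold and fix $\epsilon\in(0,1)$.*

*(i) If $nJ\ge(1+\epsilon)\log p$, there is an estimator with $P(\hat G=G)\to1$ uniformly in $G$ and $\mu$. It depends only on the data, $\epsilon$ and $\bar\rho$, and is computed from the sample covariance matrix in $p^{C(\epsilon,\bar\rho)}$ real operations.*

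*(ii) If $nJ\le(1-\epsilon)\log p$ and $G$ is uniformly distributed, then $P(\hat G=G)\to0$ for every estimator, even if $\mu$ and $\rho$ are known.*

**Theorem 1.6.** *Let Assumption 1.4 hold with $f$ known, and fix $\epsilon\in(0,1)$.*

*(i) If $nI\ge(1+\epsilon)\log p$, there is a path-valued estimator with $E|\hat G\cap G|/p\to1$ uniformly in $G$ and $\mu$.*

*(ii) If $nI\le(1-\epsilon)\log p$ and $G$ is uniformly distributed, then $E|\hat G\cap G|/p\to0$ for every path-valued estimator, even if $\mu$ is known.*

**Remark 1.7.** Let $\rho_+=(\sqrt5-2)^{1/2}\approx0.486$ and $\rho_-=-t/(1+t^2)\approx-0.420$, where $t$ is the real root of $t+t^2+t^3=1$. The three phases of Theorem 1.5 are:

| Range of $\rho$ | Critical value of $n/\log p$ | Error giving the lower bound |
|---|---|---|
| $(-1/2,\rho_-]$ | $2/\log\big(1+a^2/(1-a)\big)$ | swapping two neighbours |
| $[\rho_-,\rho_+]\setminus\{0\}$ | $-4/\log(1-a^2)$ | reversing a long segment |
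| $[\rho_+,1/2)$ | $2/\log(1+a^2)$ | swapping coordinates at distance 2 |

For $\rho\ge\rho_+$ we have $J=I$, so one passes directly from recovering a vanishing fraction of $G$ to recovering all of it.

**Remark 1.8.** The exponent in Theorem 1.5(i) is very large. The result rules out a gap between statistical and polynomial-time recovery, but does not give a practical algorithm. No efficiency is claimed in Theorem 1.6.

Since $I\sim\rho^2/2$ and $J\sim\rho^2/4$ as $\rho\to0$, the constants of Lemma 1.2 appear as a limiting case.

**Corollary 1.9.** *Under Assumption 1.3, let $\log p=o(n)$ and $|\rho|\sqrt{n/\log p}\to\lambda$. In the sense of Theorems 1.5 and 1.6, only $o(p)$ adjacent pairs can be recovered if $\lambda<\sqrt2$. All but $o(p)$, but not all, can be recovered if $\sqrt2<\lambda<2$. All can be recovered if $\lambda>2$.*

## 2. Auxiliary Results

Let $\phi_\Sigma$ be the $N(0,\Sigma)$ density. For positive definite matrices and a family $\mathcal P$ of disjoint nonempty index sets, define
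$$D(S\|\Sigma)=\int\phi_S\log\frac{\phi_S}{\phi_\Sigma},\qquad B(\Sigma,\Sigma')=-\log\int\sqrt{\phi_\Sigma\phi_{\Sigma'}},$$
$$M_S(\mathcal P)=\tfrac12\sum_{P\in\mathcal P}\log\det S_P-\tfrac12\log\det S_{\cup\mathcal P}.$$
The last quantity is the total correlation of the family. We write $T_N$ for $R_G$ when $G$ is the path $1,\dots,N$. The symbol $o_\ell(1)$ denotes a quantity tending to zero as $\ell\to\infty$, uniformly in $0<|\rho|\le\bar\rho$ and in the graphs involved.

### 2.1. Some Technical Tools

**Lemma 2.1.** *(a) $D$ and $M_S$ are nonnegative and do not increase when variables are deleted. Merging a subfamily $\mathcal P_0$ into one set lowers $M_S$ by exactly $M_S(\mathcal P_0)$.*

*(b) If $\Sigma$ is block diagonal for a partition $\mathcal P$, then $D(S\|\Sigma)=\sum_PD(S_P\|\Sigma_P)+M_S(\mathcal P)$.*

*(c) For $0<t<1$,*
$$(1-t)D(S\|\Sigma)+tD(S\|\Sigma')\ge\frac12\log\frac{\det(t\Sigma+(1-t)\Sigma')}{(\det\Sigma)^t(\det\Sigma')^{1-t}}.$$
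*For $t=1/2$ the right side is $B(\Sigma,\Sigma')$.*

*(d) If $\Sigma,\Sigma'\preceq C\mathbf I$, then $D(\Sigma\|\Sigma')\ge2B(\Sigma,\Sigma')\ge\|\Sigma-\Sigma'\|^2/(8C^2)$.*

These facts are standard. In (c) the right side equals $-\log\int\phi_\Sigma^{1-t}\phi_{\Sigma'}^t$, so the inequality is Jensen's. Part (d) follows from (c) and the strong concavity of $\log\det$.

**Lemma 2.2.** (Finner [7]) *If every variable occurs in exactly two of the nonnegative functions $\Psi_1,\dots,\Psi_k$, then $\int\prod_t\Psi_t\le\prod_t\|\Psi_t\|_2$.*

A *run* of a partition of $[N]$ is a maximal interval contained in one part.

**Lemma 2.3.** *If a partition $\mathcal P$ of $[N]$ has $r$ runs, then $M_{T_N}(\mathcal P)\ge rI-F$. If $r\ge2$ and the first and last runs have length at least $\ell$, then $M_{T_N}(\mathcal P)\ge(1-o_\ell(1))rJ$.*

*Proof.* The recursion for tridiagonal determinants gives
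$$d_k:=-\tfrac12\log\det T_k=kI-F+e_k,\qquad e_k=-\tfrac12\log(1-a^{2k+2}).\tag{2}$$
The sequence $e_k$ is positive, decreasing and convex, and $e_1=F-I$. Different runs of one part are independent under $T_N$. If the run lengths are $l_1,\dots,l_r$, then
$$M_{T_N}(\mathcal P)=(r-1)F+e_N-\sum_te_{l_t}\ge rI-F.$$
Under the additional hypothesis the middle expression is at least $F+(r-2)I-2e_\ell\ge rJ-2e_\ell$. □

**Lemma 2.4.** *Let $T=T_N$. For every partition $\mathcal P$ of $[N]$ and every positive definite $S$,*
$$\sqrt{M_T(\mathcal P)}\le\sqrt{D(S\|T)}+\sqrt{M_S(\mathcal P)}.$$

*Proof.* Let $Q$ be the block diagonal part of $S$, so that $M_S(\mathcal P)=D(S\|Q)$. Change the basis within each block so that $T$ becomes a matrix $T^*$ with identity diagonal blocks and $Q$ becomes $\operatorname{diag}(q_i)$. Let $\Omega$ contain each index independently with probability $t$. Then
$$\det\big(tT^*+(1-t)\operatorname{diag}(q_i)\big)=E\Big[\det T^*_\Omega\prod_{i\notin\Omega}q_i\Big].$$
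Put $\chi(\Omega)=-\frac12\log\det T^*_\Omega$. Lemma 2.1(c) and Jensen's inequality give
$$(1-t)D(S\|T)+tM_S(\mathcal P)\ge tM_T(\mathcal P)-E\chi(\Omega).\tag{3}$$

The increment $\chi(\Omega\cup\{i\})-\chi(\Omega)$ increases with $\Omega$, because conditioning reduces variance. Label one block $1,\dots,k$ and fix the part $\Omega_0$ of $\Omega$ outside it. Then
$$\chi(\Omega)-\chi(\Omega_0)\le\sum_{i\in\Omega\cap[k]}\big[\chi(\Omega_0\cup[i])-\chi(\Omega_0\cup[i-1])\big].$$
The right side has mean $t[\chi(\Omega_0\cup[k])-\chi(\Omega_0)]$. So $E\chi$ does not decrease if we instead keep the whole block with probability $t$ and delete it otherwise. Doing this for every block yields $E\chi(\Omega)\le EM_T(\mathcal P_t)$, where $\mathcal P_t$ keeps each part independently with probability $t$.

By (2), $\nu_k=d_k-2d_{k-1}+d_{k-2}\ge0$ for $k\ge2$. For any $U\subseteq[N]$, the quantity $-\frac12\log\det T_U$ is the sum of $\nu_{|V|}$ over intervals $V\subseteq U$ with $|V|\ge2$. Hence $M_T(\mathcal P_t)$ is the sum of $\nu_{|V|}$ over the intervals that meet at least two parts and are covered by $\mathcal P_t$. It follows that $EM_T(\mathcal P_t)\le t^2M_T(\mathcal P)$.

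Now (3) gives $M_T(\mathcal P)\le D(S\|T)/t+M_S(\mathcal P)/(1-t)$. Minimize over $t$. □

Put $w(d)=2(a^2+a(-a)^d)/(1-a^2)$ for $2\le d\le\infty$. Then $w(\infty)=2a^2/(1-a^2)$ and $\min_d w(d)=2y$. The minimum is attained at $d=3$ if $\rho>0$ and at $d=2$ if $\rho<0$.

**Lemma 2.5.** *Let $H\ne H'$ be disjoint unions of path graphs on the same vertex set, with equally many edges. Suppose that, in both graphs, every endpoint of an edge of $H\triangle H'$ is at distance at least $\ell-1$ from the ends of its component. Put $\Sigma=R_H$, $\Sigma'=R_{H'}$ and $\Theta=\operatorname{tr}(\Sigma^{-1}\Sigma'-\mathbf I)$.*

*(a) $\Theta=(1+o_\ell(1))\sum_{uv\in H'\setminus H}w(\operatorname{dist}_H(u,v))$.*

*(b) If an involution of the vertices maps $\Sigma$ to $\Sigma'$, then $e^{2B(\Sigma,\Sigma')}\ge1+\Theta/4$, with equality if $\Sigma'-\Sigma$ has rank 2.*

*(c) If $H$ and $H'$ are single paths with the same ends, then $B(\Sigma,\Sigma')\ge(1-o_\ell(1))\frac12\log(1+y)$.*

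*Proof.* (a) For $u\le v$,
$$\rho\,(T_N^{-1})_{uv}=\frac{a(-a)^{v-u}}{1-a^2}\cdot\frac{(1-a^{2u})(1-a^{2(N+1-v)})}{1-a^{2N+2}}.$$
Insert this in $\Theta=2\rho\sum_{H'\setminus H}(\Sigma^{-1})_{uv}-2\rho\sum_{H\setminus H'}(\Sigma^{-1})_{uv}$.

(b) The eigenvalues of $\Sigma^{-1}\Sigma'$ other than 1 come in pairs $z,1/z$. Therefore $e^{2B}=\prod_{z>1}\big(1+(z+z^{-1}-2)/4\big)$, which gives the claim.

(c) Let $b=|H\setminus H'|$. Every vertex has the same degree in both paths. So $b\ge2$, and $\Sigma'-\Sigma$ is supported on at most $2b$ vertices and annihilates the constant vector. Its rank is thus at most $k=2b-1\ge3$.

List the eigenvalues of $\Sigma^{-1}\Sigma'$ other than 1, padded with ones, as $z_1,\dots,z_k$. Let $\xi_j$ be their $j$-th elementary symmetric mean. Then $\xi_0=\xi_k=1$. By (a), applied in both directions,
$$\min(\xi_1,\xi_{k-1})\ge1+2by'/k,\qquad y'=(1-o_\ell(1))y.$$
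The sequence $\xi_j$ is log-concave by Newton's inequalities [10], so the same bound holds for $1\le j\le k-1$. Since $k\ge3$,
$$e^{2B}=2^{-k}\sum_j\binom kj\xi_j\ge1+(1-2^{1-k})\frac{k+1}k\,y'\ge1+y'.\qquad\square$$

### 2.2. Three Propositions

Let $m=n-1$, and let $S$ be the sample covariance matrix with divisor $m$. For a path $G$ and $U\subseteq[p]$, put $D_G(U)=D(S_U\|(R_G)_U)$. Let $k_G(U)$ be the number of components of $G[U]$ that contain no end of $G$. Our estimator is based on the constraints
$$D_G(U)\le h\,\big(k_G(U)+1/K\big),\qquad |U|\le K.\tag{4}$$
The first proposition shows that the true path satisfies them.

**Proposition 2.6.** *Under the conditions of Theorem 1.5(i), fix $K$ and put $h=(\log p)/m$ and $\hat\rho=(p-1)^{-1}\sum_{u<v}S_{uv}$. Then $\hat\rho/\rho\xrightarrow{P}1$. With probability tending to one, the true path satisfies all the constraints (4), computed with $\hat\rho$ in place of $\rho$.*

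*Proof.* Here $m\to\infty$, $m\rho^2\to\infty$ and $h$ is bounded. Let $\varphi(z)=z-1-\log z$. By Bartlett's decomposition, $2mD_G(U)$ is a sum of independent variables: $\binom{|U|}2$ copies of $\chi_1^2$, and $m\varphi(\chi^2_{m-j}/m)$ for $0\le j<|U|$. For $0<t<1$, the gamma integral and Stirling's formula give
$$E\exp\{tm\varphi(\chi^2_{m-j}/m)/2\}\to(1-t)^{-1/2}.$$
Hence $P(mD_G(U)>x)\le C(K,t)e^{-tx}$.

At most $C(K)p^k$ sets of size at most $K$ have $k_G(U)=k$. Choose $t$ with $t(K+1/(2K))>K$. A union bound shows that, with probability tending to one, (4) holds for the true $\rho$ with $1/(2K)$ in place of $1/K$. On this event $\|S_U-(R_G)_U\|\le C(K)\sqrt h$ whenever $|U|\le K$.

The estimator $\hat\rho=(\mathbf 1^\top S\mathbf 1-\operatorname{tr}S)/(2p-2)$ is unbiased with variance $O(1/m)$, so $\hat\rho/\rho\xrightarrow{P}1$. Let $\Sigma$ and $\hat\Sigma$ be the two versions of $(R_G)_U$. Replacing $\rho$ by $\hat\rho$ changes $D_G(U)$ by
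$$\tfrac12\operatorname{tr}\big[(\hat\Sigma^{-1}-\Sigma^{-1})(S_U-\Sigma)\big]+D(\Sigma\|\hat\Sigma)=O_P\big(\sqrt{h/m}+1/m\big)=o_P(h),$$
uniformly in $U$. □

The second proposition is deterministic. Let $\bar G$ be the cycle obtained by joining the ends of $G$.

**Proposition 2.7.** *For $\epsilon\in(0,1)$ and $\bar\rho<1/2$ there is $K$ with the following property. Let $p>K$, $0<|\rho|\le\bar\rho$ and $0<h\le(1-\epsilon)J$. Let $S$ be any symmetric matrix whose principal submatrices of order $K$ are positive definite. Suppose that two paths $G,G'$ both satisfy (4) for all sets lying within distance $K$ of a vertex $u$ in $\bar G\cup\bar G'$. Then $u$ has the same neighbours in $G$ and $G'$.*

*Proof.* Suppose not. Put $\delta=\epsilon/4$ and $J'=(1-\delta)J$. All constants depend only on $\epsilon$ and $\bar\rho$, and $K$ is chosen last. For $K\ge4/\epsilon$,
$$h(1+2/K)\le(1-\delta)J'.\tag{5}$$

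*Step 1: an interval contains few differences.* Let $U$ be an interval of $G$ at which (4) holds for both paths. Let $\mathcal P$ be its partition into components of $G'[U]$, and let $r\ge|\mathcal P|$ be the number of runs. By Lemma 2.1(b), $M_S(\mathcal P)\le D_{G'}(U)\le(1-\delta)rI$. Lemmas 2.3 and 2.4 give
$$rI-F\le(1-\delta)I(1+\sqrt r)^2,$$
so $r\le C$. By Lemma 2.1(c) and (d),
$$\rho^2\,|G[U]\triangle G'[U]|/16\le D_G(U)+D_{G'}(U).\tag{6}$$
The right side is at most $C\rho^2$. So $|G[U]\triangle G'[U]|\le b_0$, with $b_0$ independent of $K$. The same holds for intervals of $G'$.

*Step 2: sites.* Choose $\ell\ge2$ so large that every bound of the form $(1-o_\ell(1))J$ used below is at least $J'$. Call a component of $G\cap G'$ *long* if it has more than $2\ell$ vertices. Its first $\ell$ and its last $\ell$ vertices are its two *arms*, and the rest is its *core*. Step 1 shows that a long component exists. Let $W$ be the complement of all cores.

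The *old sites* are the components of $G[W]$, except that the two components containing the ends of $G$ are united into one *exceptional* site. The other sites are *ordinary*. Define the *new sites* from $G'$ in the same way. Then:

- The old sites partition $W$ and are independent under $R_G$. The new sites partition $W$ and are independent under $R_{G'}$.
- Each site contains exactly two arms, and each arm lies in one old and one new site.
- An ordinary site is an interval of its path that begins and ends with an arm and contains an edge of $G\triangle G'$.

Let $\mathcal B$ be the bipartite graph joining an old and a new site when they intersect. The arms form a 2-regular bipartite multigraph on the sites. Hence $\mathcal B$ has a perfect matching in which partners share an arm. Fix one.

Let $v_0$ be the old site containing $u$, and let $\mathcal C$ be its component in $\mathcal B$. Inside $W$, a common segment of the two paths has at most $2\ell$ vertices. Step 1 and induction on the distance from $v_0$ therefore give the following, for any fixed radius and all large $K$. Every site within that radius of $v_0$ has at most $L=4\ell(b_0+1)$ vertices, and (4) holds for both paths at every subset of the union of these sites.

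**Lemma 2.8.** *Let $U$ be the union of the sites of $\mathcal C$, and let $k$ be the number of ordinary sites, old or new, in $\mathcal C$. Then $2B((R_G)_U,(R_{G'})_U)\ge kJ'$.*

**Lemma 2.9.** *There is $N_0=N_0(\epsilon,\bar\rho)$ such that $|\mathcal C|\le N_0$ if $K$ is large enough.*

*Step 3: conclusion.* By Lemma 2.9, (4) applies to this $U$. Lemmas 2.8 and 2.1(c) give
$$kJ'\le D_G(U)+D_{G'}(U)\le h(k+2/K).$$
For $k\ge1$ this contradicts (5). For $k=0$ it contradicts (6) when $K$ is large. Indeed, (6) is valid for every set, $U$ contains an edge of $G\triangle G'$ at $u$, and $h\le C\rho^2$. □

The third proposition concerns a more informative experiment. Cut an ordering $\tau$ of $[p]$ into consecutive blocks of length $2\ell$, the last possibly shorter. Let $\mathcal S$ be the set of edges of its path $G$ that join different blocks. With $\mathbf e_u$ the coordinate vectors, put
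$$\tilde R=R_G-|\rho|\sum_{uv\in\mathcal S}(\mathbf e_u+\operatorname{sgn}(\rho)\mathbf e_v)(\mathbf e_u+\operatorname{sgn}(\rho)\mathbf e_v)^\top.\tag{7}$$
This matrix is block diagonal, with eigenvalues at least $1-2\bar\rho$. Each interior block is the matrix $\tilde T$ obtained by lowering the first and last diagonal entries of $T_{2\ell}$ by $|\rho|$.

**Proposition 2.10.** *Suppose $nJ/\log p\to1-\epsilon$, and observe $n$ independent $N(0,\tilde R)$ rows. If $\ell$ is large and fixed, then with probability tending to one some ordering with the same set $\mathcal S$ has strictly larger likelihood than $\tau$.*

*Proof.* We use a move involving $k$ interior blocks.

- If $J=F/2$, let $k=2$ and reverse the segment between the midpoints of two blocks. The intervening blocks keep their covariance, since $\tilde T$ is invariant under reversal.
- Otherwise let $k=1$. Within one block, swap positions $\ell$ and $\ell+1$ if $\rho<0$, and positions $\ell$ and $\ell+2$ if $\rho>0$.

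Each move preserves $\mathcal S$ and replaces two edges. It changes the covariance of the $k$ blocks by a matrix of rank 2, through an involution of their coordinates. By the resolvent identity, the central entries of $\tilde T^{-1}$ and $T_{2\ell}^{-1}$ differ by $O(|a|^{2\ell-6})$. So Lemma 2.5(a) and (b) remain valid, and the two covariances satisfy $B=(1+o_\ell(1))kJ$. Fix $\ell$ so that $nB\le k(1-\epsilon/2)\log p$ for large $p$, and put $\zeta=\epsilon/4$.

Let $P_0$ and $P_0'$ be the laws of the data in these blocks before and after the move. Put $\Lambda=\log(dP_0'/dP_0)$ and $d\nu=e^{nB+\Lambda/2}dP_0$. Under $\nu$ the rows are i.i.d. normal, and $\Lambda$ is symmetric and has no atom. Thus the relative entropy of $\nu$ with respect to $P_0$ is $nB$.

Let $\Lambda_j$ be the log-density of the $j$-th block marginal of $\nu$ with respect to that of $P_0$. Relative entropy with respect to a product measure is superadditive. For $k=2$, reversing all $4\ell$ coordinates preserves both laws and exchanges the blocks. Hence $E_\nu\Lambda_j\le nB/k$. The variances of $\Lambda$ and $\Lambda_j$ under $\nu$ are $O(n\rho^2)=O(\log p)$. So the event
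$$\mathcal E=\{0<\Lambda\le\zeta\log p,\ \ \Lambda_j\le nB/k+\zeta\log p\ \text{ for }j\le k\}$$
satisfies $\nu(\mathcal E)\to1/2$.

Put $Z=1_{\mathcal E}\,d\nu/dP_0$. Under $P_0$ we have $EZ\to1/2$, $Z\le e^{nB}p^\zeta$, and $E[Z\mid\text{block }j]\le e^{nB/k}p^\zeta$. Average $Z$ over all interior blocks if $k=1$. If $k=2$, average over pairs with one interior block in each half of the ordering. The blocks are independent, so the average has variance at most
$$Cp^\zeta\big(e^{nB}p^{-k}+e^{nB/k}p^{-1}\big)\to0.$$
It is therefore positive with probability tending to one, and then some move has $\Lambda>0$. □

## 3. Proofs of Main Results

### 3.1. Proof of Theorem 1.5

*Proof.* (i) Take $K$ from Proposition 2.7 with parameters $\epsilon/3$ and $(\bar\rho+1/2)/2$. Use (4) with $\hat\rho$ and $h=(\log p)/m$. By Proposition 2.6, with probability tending to one, $\hat\rho$ is in the permitted range, $h\le(1-\epsilon/3)J(\hat\rho)$, and $G$ satisfies (4). On this event $G$ is the only path satisfying (4).

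To find the neighbours of a vertex $u$, consider a game with $4^{K+1}$ rounds. Regard a path as a cycle with one marked edge. In each round a challenger names a vertex, starting with $u$. A defender answers with two edges at that vertex and says whether either is marked. The defender wins if all answers agree with some path $G'$, and $G'$ satisfies (4) at every set of at most $K$ named vertices.

The outcome can be checked from the answers alone. They determine $G'[U]$ and $k_{G'}(U)$ for such sets. For large $p$, consistent answers extend to a path exactly when their edges form disjoint path graphs with at most one mark. The game tree has $p^{O(4^K)}$ nodes, so all winning first answers can be found in polynomial time.

The defender wins by answering according to $G$. If the first answer gives $u$ the wrong neighbours, the challenger can name the ball of radius $K$ about $u$ in the union of $\bar G$ and the answered edges. The challenger then wins by Proposition 2.7. So any winning first answer gives the true neighbours of $u$. Repeat this for every $u$.

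(ii) Extra rows can only help, so we may assume $nJ/\log p\to1-\epsilon$ and $\mu=0$. Take $\tau$ uniform, and give the statistician $\mathcal S$ and $n$ rows from $N(0,\tilde R)$. By (7), the original data can be simulated by adding independent noise whose law depends only on $\mathcal S$ and $\rho$.

Given $\mathcal S$, the path is uniform on its possible values. An optimal estimator therefore maximizes the likelihood among them. By Proposition 2.10, it fails with probability tending to one. □

### 3.2. Proof of Theorem 1.6

*Proof.* In (ii), take $m=n$ and centre $S$ at the known mean. By deleting or adding rows, assume $mI/\log p\to1+\epsilon$ in (i) and $mI/\log p\to1-\epsilon$ in (ii). Then $m\rho^2\asymp\log p$. Here $T_K$ denotes the Toeplitz matrix of $f$, and constants $C$ do not depend on $K$.

*Step 1: counting tuples.* Let $I_t$ be the mutual information between a coordinate and its $t-1$ predecessors. By the Szegő–Kolmogorov formula [8], $I_t\uparrow I$. The ratio $I_t/I$ extends continuously to $\rho=0$, with value $\sum_{0<k<t}\gamma_k^2/\sum_{k>0}\gamma_k^2$. Dini's theorem therefore gives
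$$1\le\beta_K:=\sup_\rho\sum_{t\le K}(1-I_t/I)=o(K).$$
Order the parts of a partition of $[K]$ by their first elements. A part starting at $t$ has mutual information at least $I_t$ with the earlier parts. So a partition with $q$ parts has $M_{T_K}\ge(q-\beta_K)I$.

Let $\mathbf u$ be a $K$-tuple of distinct coordinates, with covariance $\Sigma_{\mathbf u}$. Split its true positions into clusters at gaps larger than $d$, and let $q(\mathbf u)$ be the number of clusters. Setting the covariances between clusters to zero changes $D(T_K\|\Sigma_{\mathbf u})$ by at most $C(K)\rho^2\sup_{k>d}|\gamma_k|$. Fix $d=d(K)\ge1$ so that this is at most $I$. By Lemma 2.1(b),
$$D(T_K\|\Sigma_{\mathbf u})\ge(q(\mathbf u)-2\beta_K)I.\tag{8}$$
At most $C(K)p^q$ tuples have $q$ clusters.

Call $\mathbf u$ *typical* if $\|S_{\mathbf u}-T_K\|\le m^{-1/2}(\log p)^{1/4}$. A tuple of consecutive coordinates is typical with probability $1-o(1)$. For a typical tuple, the log-likelihood ratio of $T_K$ to $\Sigma_{\mathbf u}$ is $mD(T_K\|\Sigma_{\mathbf u})+o(\log p)$. A change of measure gives
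$$P(\mathbf u\text{ is typical})\le p^{o(1)}e^{-mD(T_K\|\Sigma_{\mathbf u})}.\tag{9}$$

*Step 2: proof of (i).* By (9), with probability tending to one every typical tuple has $mD(T_K\|\Sigma_{\mathbf u})\le(q(\mathbf u)+1)\log p$. With (8), this gives $q(\mathbf u)\le C\beta_K$ and $D(T_K\|\Sigma_{\mathbf u})\le C\beta_KI$. If $x(s)$ is the true position of the $s$-th entry of $\mathbf u$, Lemma 2.1(d) yields
$$\sum_{s,t\le K}(\gamma_{x(s)-x(t)}-\gamma_{s-t})^2\le C\beta_K.\tag{10}$$

We claim that for some integer $r$, every injection $x:\{-r,\dots,r\}\to\mathbb Z$ with $|\gamma_{x(s)-x(t)}-\gamma_{s-t}|\le1/r$ for all $s,t$ has $|x(1)-x(0)|=1$.

Otherwise take counterexamples with $x(0)=0$ and $r\to\infty$. Since $\gamma_k\to0$ and the support of $\gamma$ generates $\mathbb Z$, each $x(s)$ stays bounded. A subsequence converges to an injection $x:\mathbb Z\to\mathbb Z$ that preserves $\gamma$ and has $|x(1)-x(0)|\ne1$. For small $c>0$, the finite symmetric set $A=\{k:|\gamma_k|\ge c\}$ generates $\mathbb Z$, and $x(t+A)=x(t)+A$. So $x$ is onto and is harmonic for the random walk with uniform steps in $A$. The function $x(t+1)-x(t)$ is bounded, integer-valued and harmonic, hence constant by the maximum principle. As $x$ is onto, the constant is $\pm1$, a contradiction.

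By the claim and (10), a typical tuple has at most $C\beta_K$ consecutive pairs outside $G$. Let $\hat G$ be the path of an ordering that maximizes the number of typical tuples among its $\lfloor p/K\rfloor$ successive $K$-tuples. The true ordering has $(1-o_P(1))p/K$ of them. Hence $\limsup E|\hat G\setminus G|/p\le C\beta_K/K$. Let $K\to\infty$ slowly with $p$.

*Step 3: proof of (ii).* Let $\tau$ be uniform, let $X$ denote the data, and let $\mathsf H$ denote entropy. Put $\kappa=\log p-nI\sim\epsilon\log p$. The mutual information of $\tau$ and $X$ is at most $nD(T_p\|\mathbf I)\le npI$, so
$$\mathsf H(\tau\mid X)\ge p\kappa-p.\tag{11}$$

Draw $\tau'$ from the posterior, conditionally independently of $\tau$, and let $G'$ be its path. Cut $\tau'$ into successive $K$-tuples $\mathbf u_t$. Each is typical with probability $1-o(1)$, because $(\tau',X)$ and $(\tau,X)$ have the same law.

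Count clusters with respect to $\tau$. By (8), (9) and Markov's inequality, with probability $1-o(1)$ there are at most $e^{q\kappa}p^{3\beta_K}$ typical tuples with $q$ clusters, for each $q\le K$. Describe $\mathbf u_t$ by $q(\mathbf u_t)$ and its index in this list. If it is atypical or the list is too long, describe it directly, at cost $K\log p$. This gives
$$\mathsf H(\tau\mid X)=\mathsf H(\tau'\mid X,\tau)\le\kappa\,E\sum_tq(\mathbf u_t)+\big(3\beta_K/K+o(1)\big)p\log p.$$
Both ends of a common edge inside a tuple lie in one cluster, so $\sum_tq(\mathbf u_t)\le p-|G\cap G'|+p/K+K$. Compare with (11), and let $p\to\infty$ and then $K\to\infty$. We get $E|G\cap G'|=o(p)$. By the Cauchy–Schwarz inequality,
$$E|\hat G\cap G|=E\sum_{e\in\hat G}P(e\in G\mid X)\le\big(p\,E|G\cap G'|\big)^{1/2}=o(p).\qquad\square$$

## 4. Testing the covariance structure

The test in [17] for a specified tridiagonal matrix is based on $L_n$. This statistic is invariant under relabelling, so it cannot detect a wrong order. Under Assumption 1.3, consider
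$$H_0:G=G_0\qquad\text{versus}\qquad H_1:G\ne G_0,$$
and reject when $\hat G\ne G_0$. If $nJ\ge(1+\epsilon)\log p$, both error probabilities tend to zero by Theorem 1.5, uniformly over the alternative paths.

It is also natural to select the adjacent pairs by thresholding the $\hat\rho_{ij}$. Assume the conditions of Lemma 1.1 and $\rho\sqrt{n/\log p}\to\lambda\in(0,\infty)$. Changing the sign of every second coordinate replaces $\rho$ by $-\rho$. Lemma 1.1 then shows that the smallest adjacent sample correlation is $(\lambda-\sqrt2+o_P(1))\sqrt{(\log p)/n}$. So the transition for separating adjacent from non-adjacent pairs by a threshold is at $\lambda=2+\sqrt2$. By Corollary 1.9, thresholding needs $(2+\sqrt2)^2/4\approx2.91$ times the optimal sample size.

## 5. Proofs of Lemmas 2.8 and 2.9

### 5.1. Proof of Lemma 2.8

*Proof.* For a site $v$, let $\psi_v$ be the square root of the normal density of its coordinates, under $R_G$ if $v$ is old and under $R_{G'}$ if $v$ is new. For partners $i,j$, put $X=i\cap j$, $Y=i\setminus j$ and $Z=j\setminus i$, and use the same letters for the corresponding variables. Define
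$$\Psi_{ij}(Y,Z)=\int\psi_i(X,Y)\psi_j(X,Z)\,dX.$$
Each remaining variable occurs in exactly two of these functions. By Lemma 2.2,
$$e^{-B((R_G)_U,(R_{G'})_U)}=\int\prod_{v\in\mathcal C}\psi_v\le\prod_{\{i,j\}}\|\Psi_{ij}\|_2.$$
It suffices to show that $-\log\|\Psi_{ij}\|_2$ is at least $J'/2$ times the number of ordinary sites among $i,j$. If both are exceptional, this is the Cauchy–Schwarz inequality.

*Case (i): both are ordinary and $Y=Z=\emptyset$.* The sites are two different paths with the same ends, so Lemma 2.5(c) applies.

*Case (ii): both are ordinary and $Y\cup Z\ne\emptyset$.* With a second copy $\tilde X$ of $X$,
$$\|\Psi_{ij}\|_2^2=\int\psi_i(X,Y)\psi_j(\tilde X,Z)\,\psi_i(\tilde X,Y)\psi_j(X,Z)=e^{-B(R_H,R_{H'})}.\tag{12}$$
Here $H$ consists of the path $i$ on $X\cup Y$ and the path $j$ on $\tilde X\cup Z$, and $H'$ is its image under $X\leftrightarrow\tilde X$. Each arm lies wholly in $X$, $Y$ or $Z$, so Lemma 2.5 applies.

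At least two edges of $H'$ join different components of $H$. If $Y$ and $Z$ are both nonempty, each supplies one. If, say, $Z=\emptyset$, then $X$ contains both arms of $i$, so $i$ has at least two edges between $X$ and $Y$. Lemma 2.5(a) and (b) give $B(R_H,R_{H'})\ge(1-o_\ell(1))F\ge2J'$.

*Case (iii): one site, say $i$, is exceptional and $j$ is ordinary.* If $Z\ne\emptyset$, split $j$ into $X$ and $Z$. If $Z=\emptyset$, then $j$ contains both arms of $i$, and we split it between the two components of $i$, over which $\psi_i$ factorizes. Regard $\psi_j$ as the kernel of an operator between the two parts. In either case $\|\Psi_{ij}\|_2\le\|\psi_j\|_{\rm op}$.

Moreover, $\|\psi_j\|_{\rm op}^4\le\|\psi_j^*\psi_j\|_{\rm HS}^2$. The right side is an integral of the form (12) for two copies of $j$, again with at least two edges between components. It is therefore at most $e^{-2J'}$, which gives $\|\Psi_{ij}\|_2\le e^{-J'/2}$. □

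### 5.2. Proof of Lemma 2.9

*Proof.* We measure $D$ and $M=M_S$ in units of $J'$. All partitions considered below leave the arms unsplit. We show that a large component forces more total correlation between sites than (4) allows.

*Step 1: single sites.* For an ordinary site $v$ near $v_0$, let $c_v=D_G(v)$ if $v$ is old and $c_v=D_{G'}(v)$ if $v$ is new. Put
$$s_v=1-c_v\in(0,1],\qquad\sigma_v=\max(s_v,1/2).$$
Let $\mathcal I$ be a nonempty family of such sites, all old or all new. Then (4), (5) and Lemma 2.1(b) give
$$M(\mathcal I)\le\sum_{v\in\mathcal I}(s_v-\delta).\tag{13}$$
By Lemmas 2.3 and 2.4, a partition $\mathcal P$ of $v$ with $r\ge2$ runs satisfies
$$M(\mathcal P)\ge(\sqrt r-\sqrt{c_v})^2\ge\max\{(r-1)s_v,\ r/2-c_v\}.\tag{14}$$
Define
$$\Delta_v=\max_{\mathcal P}\big[\sigma_v(|\mathcal P|-1)-M(\mathcal P)\big],\qquad\eta_v=\sigma_v-s_v-\Delta_v,$$
where the trivial partition is allowed. Then $\Delta_v\ge0$, and $\eta_v\ge0$ by (14).

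*Step 2: choice of a region.* Fix an integer $b>(2+2L)/\delta$ and put $N=b^{b+1}+1$. Degrees in $\mathcal B$ near $v_0$ are at most $L$. Suppose $|\mathcal C|>N_0$, with $N_0>2N$ large. Then some site is at distance $4N+2$ from $v_0$, so there are three disjoint balls of radius $N$ centred on a geodesic from $v_0$. One of them contains no exceptional site. Let $v_1$ be its centre.

Given $v_1,\dots,v_r$, let $v_{r+1}$ maximize $\sigma$ among the sites adjacent to this set and outside it. Continue up to $v_N$. The numbers
$$m_k=\min\{\sigma_{v_r}:b^k<r\le N\},\qquad0\le k\le b+1,$$
are nondecreasing and lie in $[1/2,1]$. So $m_{k+1}\le m_k+1/b$ for some $k\le b$. Put $\theta=m_{k+1}$, and choose $t\ge b^{k+1}$ with $\sigma_{v_{t+1}}=\theta$.

Let $\mathcal T=\{v_1,\dots,v_t\}$, and let $\partial\mathcal T$ be its outer boundary. Then
$$\sigma_v\le\theta\ \text{ on }\partial\mathcal T,\qquad\sum_{v\in\mathcal T}(\theta-\sigma_v)_+\le b^k+t/b\le2t/b.\tag{15}$$
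Let $\mathcal I$ and $\mathcal J$ be the old and the new sites of $\mathcal T\cup\partial\mathcal T$. Call $v\in\mathcal T$ *strong* if $\sigma_v>\theta$. For $v\in\mathcal T$ put
$$g_v=(\sigma_v-\theta)_+-L(\theta-\sigma_v)_+-\Delta_v.$$

*Step 3: a merging inequality.* Let $\mathcal A$ be a set of new sites of $\mathcal T$, covered by a family $\mathcal F$ of disjoint sets. Link two members of $\mathcal F$ if they meet a common site of $\mathcal A$. Assume:

(H1) these links connect $\mathcal F$;

(H2) every nonempty set $\mathcal A'\subseteq\mathcal A$ of strong sites meets at least $|\mathcal A'|+1$ members of $\mathcal F$.

We claim that
$$M(\mathcal F)\ge\theta(|\mathcal F|-1)+\sum_{j\in\mathcal A}g_j.\tag{16}$$
Process the sites $j\in\mathcal A$ in decreasing order of $\sigma_j$. At each one, merge the $q_j\le L$ current sets that meet $j$. By Lemma 2.1(a), this lowers $M$ by at least $\sigma_j(q_j-1)-\Delta_j$. By (H1), $\sum_j(q_j-1)=|\mathcal F|-1$.

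For each $r$, the sum of $q_j-1$ over the first $r$ strong sites is at least $r$. To see this, apply (H2) to each connected group among them. Summation by parts now gives
$$\sum_{j\text{ strong}}(\sigma_j-\theta)(q_j-1)\ge\sum_{j\text{ strong}}(\sigma_j-\theta).$$
For the other sites, $(\sigma_j-\theta)(q_j-1)\ge-L(\theta-\sigma_j)$. This proves (16).

*Step 4: sets violating (H2).* Let $\mathcal N(\mathcal A)$ be the set of old sites meeting a site of $\mathcal A$. It contains the partners of the sites of $\mathcal A$. Call a nonempty set $\mathcal A$ of strong new sites *tight* if $\mathcal N(\mathcal A)$ consists only of these partners. A nonempty intersection of tight sets is tight. So the minimal tight sets are disjoint, and so are their neighbourhoods.

Let $\mathcal A$ be minimal tight, and let $V$ be the union of its sites. Since $|\mathcal C|>2N$, the set $\mathcal A\cup\mathcal N(\mathcal A)$ is not a whole component of $\mathcal B$. Hence some $i\in\mathcal N(\mathcal A)$ has a vertex $z\notin V$. Both arms of $i$ lie in $V$, because $\mathcal A$ and $\mathcal N(\mathcal A)$ contain equally many arms.

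We claim that $i\cap V$ has a partition $\mathcal Q$ with $|\mathcal Q|\ge2$ and
$$M(\mathcal Q)\le\tfrac12(|\mathcal Q|-1)+\eta_i.\tag{17}$$

If $\Delta_i=0$, split $i\cap V$ into the parts on the two sides of $z$. They are independent under $R_G$, so $M(\mathcal Q)\le c_i\le\frac12+\eta_i$.

If $\Delta_i>0$, then $\sigma_i=1/2$. Take a partition $\mathcal P$ attaining $\Delta_i$. It separates the two arms. Otherwise it would have at least $|\mathcal P|+1$ runs, and (14) would give $M(\mathcal P)>(|\mathcal P|-1)/2$. Any $q$ parts of $\mathcal P$ have total correlation at most $(q-1)/2$, since merging them cannot increase the maximum. So the trace of $\mathcal P$ on $V$ satisfies (17).

Let $\mathcal F$ be $\mathcal N(\mathcal A)$ with $i$ replaced by the parts of $\mathcal Q$. Condition (H2) holds for proper subsets of $\mathcal A$ by minimality, and for $\mathcal A$ because $|\mathcal Q|\ge2$.

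Condition (H1) holds too. Otherwise $\mathcal A$ splits into two nonempty sets $\mathcal A_1,\mathcal A_2$ with the sets $\mathcal N(\mathcal A_r)\setminus\{i\}$ disjoint. By minimality, each of these has at least $|\mathcal A_r|$ members. Then $|\mathcal N(\mathcal A)|>|\mathcal A|$, which is false.

Since $\theta\ge1/2$, (16), (17) and Lemma 2.1(a) give
$$M(\mathcal N(\mathcal A))\ge M(\mathcal F)-M(\mathcal Q)\ge\theta(|\mathcal N(\mathcal A)|-1)+\sum_{j\in\mathcal A}g_j-\eta_i.\tag{18}$$

*Step 5: conclusion.* In $\mathcal I$, merge $\mathcal N(\mathcal A)$ into one set for each minimal tight $\mathcal A$. Apply Step 3 to the resulting family and the remaining new sites of $\mathcal T$. Condition (H1) holds because $\mathcal T$ is connected and has at least two sites.

For (H2), take a nonempty set of remaining strong sites. It meets its own partners, none of which has been merged. It contains no minimal tight set, so it is not tight and meets one more member of the family. Adding (16) and the inequalities (18) gives
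$$M(\mathcal I)\ge\theta(|\mathcal I|-1)+\sum_{j\in\mathcal T\text{ new}}g_j-\sum_{i\in\mathcal I}\eta_i.$$
The same argument, with old and new exchanged, bounds $M(\mathcal J)$.

For $v\in\partial\mathcal T$ we have $\theta-\eta_v\ge s_v$. For $v\in\mathcal T$ we have $\theta+g_v-\eta_v\ge s_v-L(\theta-\sigma_v)_+$. By (15),
$$M(\mathcal I)+M(\mathcal J)\ge\sum_{v\in\mathcal I\cup\mathcal J}s_v-2-2Lt/b.$$
Together with (13) and $t\ge b$, this yields $\delta t\le2+2Lt/b\le(2+2L)t/b$. This contradicts the choice of $b$. Hence $|\mathcal C|\le N_0$. □
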